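# The Price of Outliers in Random Projection and Recovery for SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SVM with outliers can be solved after a random projection and then recovered by applying the convex coefficients of the projected solution to the original points. Ding, Huang, Qin and Yang proved that $O(E^2\epsilon^{-2}\log n)$ dimensions suffice for this scheme, where $E$ is the squared ratio of the data radius to the margin. Their bound does not involve the number $z$ of outliers. We show that for a Gaussian projection and an arbitrary approximate solver, the required dimension is
$$\Theta\Big(\frac{E}{\epsilon^2}\Big(\log n+\log\binom{\lceil E\rceil+z}{z}\Big)\Big)$$
whenever $n\ge 2z+(E/\epsilon)^2$. So the known bound is tight for a constant fraction of outliers, and its second factor $E$ is entirely due to them. This factor disappears if the recovery step uses an independent projection. The main tool is a sharp bound on the Gaussian width of the set of all SVM solutions obtainable by deleting $z$ points.

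## 1 Introduction

Random projection allows a support vector machine (SVM) to be trained in a low-dimensional space. Throughout, $A$ is an $m\times d$ *Gaussian matrix*, with independent $\mathcal N(0,1/m)$ entries. The following form of the Johnson-Lindenstrauss lemma applies to infinite sets.

**Lemma 1** (see Liaw et al., 2017). *Let $T\subset\mathbb R^d$ consist of vectors of norm at most $R$, and let $\omega(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$ for a standard Gaussian vector $g$. For $0<\delta\le 1/2$, with probability at least $1-\delta$,*
$$\sup_{x\in T}\big|\|Ax\|-\|x\|\big|=O\Big(\frac{\omega(T)+R\sqrt{\ln(1/\delta)}}{\sqrt m}\Big).$$

The convex hull of $n$ points has $\omega=O(R\sqrt{\ln 2n})$, and the unit ball of a $k$-dimensional subspace has $\omega\le\sqrt k$. A margin $\rho$ is a distance to a convex hull. With $E=R^2/\rho^2$, its *value* is therefore preserved up to $1\pm\epsilon$ in $O(E\epsilon^{-2}\log n)$ dimensions, whichever points are discarded as outliers.

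Ding et al. (2020) also recover a *classifier* in $\mathbb R^d$. They run a black-box solver on the projected instance, compute a convex combination of the projected inliers, and apply its coefficients to the original points. Their guarantee needs $O(E^2\epsilon^{-2}\log n)$ dimensions. Neither bound mentions how many outliers there are. **Does the number of outliers affect the dimension needed for recovery?**

### 1.1 Our Contributions

It does, and we determine the dependence up to a constant factor (Theorems 2 and 4).

| Number of outliers | Necessary and sufficient dimension |
|---|---|
| $z=0$ | $E\epsilon^{-2}\log n$ |
| $1\le z\le E$ | $E\epsilon^{-2}\big(\log n+z\log(2E/z)\big)$ |
| $z\ge E$ | $E\epsilon^{-2}\big(\log n+E\log(2z/E)\big)$ |

The outliers matter because **the solver chooses the inliers after seeing the projection**. We give instances where the projection preserves the optimal margin and the solver is nearly optimal, yet the recovered vector has no positive margin (Proposition 1).

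For the upper bound we must control all $\binom nz$ choices of inliers. We prove that their normalized solutions form a set of Gaussian width $O\big(\sqrt{\log\binom{\lceil E\rceil+z}{z}}\big)$, independently of $n$ and $d$ (Theorem 1). A deterministic comparison then reduces the recovery error to this width (Lemma 2).

The upper bound extends to two-class SVM (Theorem 3). It also shows that using separate projections for selection and for recovery brings the dimension down to $O(E\epsilon^{-2}\log n)$ for every $z$ (Corollary 2).

### 1.2 Other Related Works

**Margin preservation and recovery.** Paul et al. (2014) preserve the SVM margin in a dimension governed by the rank of the data. Bangachev et al. (2026) use convex hulls to preserve the margins of many labelings at once. Recovery from dual coefficients goes back to Zhang et al. (2013). Their guarantees and the later ones of Yang et al. (2015) and Lacotte and Pilanci (2020) depend on rank, sparsity or spectral decay. Pilanci and Wainwright (2015) control the objective value of the sketched dual solution. The quantity $E\epsilon^{-2}\log n$ is also the number of rounds in the perceptron of Clarkson et al. (2012), which draws fresh randomness in every round. These recovery and optimization results concern a convex problem that is fixed in advance.

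**Deleting constraints.** Clarkson and Shor (1989) and Matoušek (1995) count solutions with few violated constraints, with bounds that depend on the dimension. The second step of our width proof is their sampling argument. Closest to Theorem 1 is a result of Hanneke and Kontorovich (2026): there are at most $e^{8E+2z}$ deletion sets of size $z$ for which the retrained SVM has a large margin and *misclassifies every deleted point*. We cannot assume this last condition, and without it the number of solutions is not bounded in terms of $E$ and $z$. We therefore bound their width.

**Leaving out one direction.** Treating one column of a Gaussian matrix separately, as Lemma 2 does, is a familiar idea in high-dimensional regression (El Karoui et al., 2013; Bellec and Zhang, 2023).

## 2 Preliminaries

Point sets may contain repeated points. For a finite set $S$, let $\rho(S)=\min_{x\in\mathtt{conv}(S)}\|x\|$ be its *polytope distance*. The minimizer $x^*$ is characterized by $\langle x^*,p\rangle\ge\|x^*\|^2$ for all $p\in S$. Equality holds for every point that has a positive coefficient in a convex representation of $x^*$.

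If $\rho(S)>0$, we write $w(S)=x^*/\|x^*\|^2$. Then $\langle w(S),p\rangle\ge1$ on $S$, and $w(S)$ is a nonnegative combination of points attaining equality. The coefficients of this combination sum to $\|w(S)\|^2=\rho(S)^{-2}$.

**Definition 1 (One-class SVM with Outliers).** Let $P$ be a set of $n$ points and $0\le z<n$. The *margin* of a vector $x\neq0$ is the $(z+1)$-th smallest value of $\langle p,x\rangle/\|x\|$ over $p\in P$. The goal is to maximize it. When the optimum $\rho$ is positive, it equals $\max_{S\subseteq P,\,|S|=n-z}\rho(S)$, and a vector of margin at least $\rho/\lambda$ is a *$1/\lambda$-approximate solution*. We call $P$ an *$(n,z,E)$-instance* if $\rho>0$ and $\|p\|^2\le E\rho^2$ for all $p\in P$.

Note that $E\ge1$. Ding et al. use the diameter $D$ in place of the largest norm $R$. Since $D/2\le R\le D+\rho$, their factor $1+D^2/\rho^2$ is $\Theta(R^2/\rho^2)$.

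**The entropy function.** Define
$$H(E,z)=E\ln\Big(1+\frac zE\Big)+z\ln\Big(1+\frac Ez\Big),\qquad H(E,0)=0.$$
It is increasing and concave in $E$, so $H(cE,z)\le cH(E,z)$ for $c\ge1$. For $z\ge1$ and $s=\min\{E,z\}$,
$$s\ln\frac{E+z}{s}\le H(E,z)\le 3s\ln\frac{E+z}{s}.\tag{1}$$
Thus $H(E,z)=\Theta\big(\log\binom{\lceil E\rceil+z}{z}\big)$ for $E\geq1$. For integers $k$, we have $\binom{k+z}{z}\le e^{H(k,z)}$.

**Gaussian concentration.** If $W$ lies in the unit ball and $g$ is standard Gaussian, then $\max_{w\in W}\langle g,w\rangle$ exceeds its mean by more than $t\ge 0$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail.

### 2.1 The Projection and Recovery Algorithm

A point $\bar x\in\mathtt{conv}(Q)$ is a *$\xi$-approximation* of the polytope distance of $Q$ if $\langle\bar x,q\rangle\ge(1-\xi)\|\bar x\|^2$ for all $q\in Q$. Gilbert's algorithm (1966) starts at the shortest point of $Q$. It then repeatedly moves toward the point having the smallest inner product with the current iterate. It finds a $\xi$-approximation in $O(\max_q\|q\|^2/(\xi\rho(Q)^2))$ steps (Gärtner and Jaggi, 2009).

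> **Algorithm 1** (Ding et al., 2020)
>
> 1. Draw a Gaussian matrix $A$ and run a black-box solver on the instance $AP$ with $z$ outliers. Let $v$ be its answer.
> 2. Let $S$ consist of the $n-z$ points $p\in P$ with the largest $\langle v,Ap\rangle$.
> 3. Compute a $\xi$-approximation $\sum_{p\in S}\alpha_pAp$ of the polytope distance of $AS$.
>
> **Output:** $x=\sum_{p\in S}\alpha_pp$.

**Definition 2 (Good Projection).** The matrix $A$ is *$\epsilon$-good* for an instance if the projected instance has a positive optimum and the following holds. For every $\lambda\in[1,2]$ and every $1/\lambda$-approximate answer $v$, every possible output has margin at least $(1-\epsilon)\rho/\lambda$.

The bound $2$ on $\lambda$ can be replaced by any larger constant.

## 3 SVM with Outliers

We begin with the geometric result behind the upper bound. Fix constraints $\langle w,a_i\rangle\ge\ell_i$ for $1\le i\le n$. A constraint is *tight* at $w$ if it holds with equality.

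**Theorem 1 (width under deletions).** *Let $E\ge1$ and $\|a_i\|\le\sqrt E$ for all $i$, and let $e$ be a unit vector. Let $W$ be a finite nonempty subset of the unit ball. Suppose that each $w\in W$ violates at most $z$ constraints and can be written as*
$$w=\beta_0(w)e+\sum_{i=1}^n\beta_i(w)a_i.$$
*Here $|\beta_0(w)|\le1$, and the weights $\beta_1(w),\dots,\beta_n(w)$ are nonnegative, sum to at most $1$, and vanish on the constraints that are not tight at $w$. Then, for a standard Gaussian vector $g$,*
$$\mathbb E\max_{w\in W}\langle g,w\rangle\le5\sqrt{H(E,z)}+3.$$

The term $\beta_0e$ is needed only for two-class SVM.

*Proof.* Write $H=H(E,z)$. Call constraint $i$ *heavy* for $w$ if $\beta_i(w)>1/E$. Call $U\subseteq W$ *compatible* if no member of $U$ violates a constraint that is heavy for a member of $U$.

**Step 1: a nonempty compatible set $U$ has expected maximum at most $3\sqrt H+1$.** Let $w_g$ maximize $\langle g,w\rangle$ over $U$, with ties broken by a fixed order. Fix $i$ with $a_i\neq0$. Write $g=g_\perp+t\,a_i/\|a_i\|$ with $g_\perp\perp a_i$, and condition on $g_\perp$.

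Comparing the maximizers at two values of $t$ shows that $\langle w_g,a_i\rangle$ is nondecreasing in $t$. Moreover, if constraint $i$ is tight at two vectors, the difference of their scores $\langle g,\cdot\rangle$ does not depend on $t$. Hence at most one such vector is ever selected. So there are $-\infty\le\tau\le\tau'\le\infty$ and $\bar\beta\geq 0$ such that, apart from the endpoints,

- $w_g$ violates constraint $i$ exactly when $t<\tau$;
- $\beta_i(w_g)$ equals $\bar\beta$ for $t\in(\tau,\tau')$ and equals $0$ elsewhere.

We take $\bar\beta=0$ if the interval is empty. Let $\pi=\Pr[t<\tau]$. If $\pi>0$, compatibility gives $\bar\beta\le1/E$.

Let $\varphi$ be the standard normal density. Put $\psi(s)=1/s$ for $0<s\le1$ and $\psi(s)=e^{-s^2/2}$ for $s>1$. We claim that
$$\int_\tau^{\tau'}(t-s)\varphi(t)\,dt\le\psi(s)\,\pi.\tag{2}$$
If $\tau>0$, the integral is at most $\int_s^\infty t\varphi(t)dt=\varphi(s)\le\psi(s)/2$, and $\pi\ge1/2$.

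Now let $\tau\le0$, so that $\pi\le1/2$. As a function of $\tau'$, the integral first decreases and then increases. It is therefore at most the larger of $0$ and
$$\int_\tau^\infty(t-s)\varphi(t)\,dt=\int_{-\infty}^\tau|t|\varphi(t)\,dt-s(1-\pi)\le\sqrt{\pi/2}-s/2,$$
where we used Cauchy–Schwarz. The last expression is always at most $\pi/(4s)$, and it is negative for $s>1$. This proves (2).

Multiply (2) by $\bar\beta\|a_i\|$ and average over $g_\perp$ to obtain
$$\mathbb E\big[\beta_i(w_g)\langle g,a_i\rangle\big]\le\sqrt E\Big(s\,\mathbb E\beta_i(w_g)+\frac{\psi(s)}E\Pr[w_g\text{ violates }i]\Big).$$
Summing over $i$ and using $\mathbb E|\langle g,e\rangle|\le1$ gives
$$\mathbb E\langle g,w_g\rangle\le\sqrt E\,\big(s+\psi(s)z/E\big)+1.$$
For $1\le z\le E$, the choice $s=\sqrt{z/E}$ gives $2\sqrt z+1$. For $z>E$, the choice $s=\sqrt{2\ln(1+z/E)}>1$ gives at most $2s\sqrt E+1$. Both are at most $3\sqrt H+1$. For $z=0$ we let $s\to0$. In that case $W$ itself is compatible, and the theorem is proved.

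**Step 2: reduction to compatible sets.** Let $z\ge1$. Put each index into a set $T$ independently with probability $E/(E+z)$. Let $W_T$ consist of those $w\in W$ whose heavy constraints all lie in $T$ and whose violated constraints all lie outside $T$. Every $W_T$ is compatible.

A vector $w$ has fewer than $E$ heavy constraints and at most $z$ violated ones, and these two sets are disjoint. Hence
$$\Pr_T[w\in W_T]\ge\Big(\frac E{E+z}\Big)^E\Big(\frac z{E+z}\Big)^z=e^{-H}.$$
Apply this, for each $g$, to a maximizer over $W$. With $u=5\sqrt H+1+t$ and $t\ge0$, Step 1 and Gaussian concentration give
$$\Pr_g\Big[\max_W\langle g,w\rangle>u\Big]\le e^H\Pr_{g,T}\Big[\max_{W_T}\langle g,w\rangle>u\Big]\le e^{H-(2\sqrt H+t)^2/2}\le e^{-t^2/2}.$$
Integrating over $t$ completes the proof. ∎

**Corollary 1.** *Let $Q$ be a finite set of points of norm at most $R$, and let $0<r\le R$. Let $g$ be standard Gaussian in a subspace of the ambient space. With probability at least $1-2e^{-t^2/2}$, every $S\subseteq Q$ with $|Q\setminus S|\le z$ and $\rho(S)\ge r$ satisfies*
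$$|\langle g,w(S)\rangle|=O\Big(\frac{\sqrt{H(R^2/r^2,z)}+1+t}{r}\Big).$$

*Proof.* Scale so that $r=1$. The vectors $w(S)$ satisfy the hypotheses of Theorem 1 for the constraints $\langle w,q\rangle\ge1$, $q\in Q$, with $\beta_0=0$. By Jensen's inequality, restricting the Gaussian vector to a subspace does not increase the expected maximum. Now apply Gaussian concentration to $g$ and to $-g$. ∎

### 3.1 One-class SVM with Outliers

**Theorem 2 (margin recovery).** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$, $\delta\in(0,1/2]$, $0\le\xi\le\epsilon/(100E)$, and*
$$m\ge C\,\frac E{\epsilon^2}\Big(\ln\frac n\delta+H(E,z)\Big).$$
*Then, for every $(n,z,E)$-instance, $A$ is $\epsilon$-good with probability at least $1-\delta$.*

The proof compares $A$ with a map that leaves one direction unprojected. For a point $p\ne0$, put $u=p/\|p\|$ and define
$$g_p=Au,\qquad B_px=\big(Ax-\langle u,x\rangle g_p,\ \langle u,x\rangle\big)\in\mathbb R^{m}\times\mathbb R.$$
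The map $B_p$ depends only on the restriction of $A$ to $u^\perp$, so **it is independent of $g_p$**. The next lemma is deterministic.

**Lemma 2 (comparison).** *Let $p\in S$, suppose that $\rho(AS)$ and $\rho(B_pS)$ are positive, and write $w(B_pS)=(v_0,t_0)$. Let $x\in\mathtt{conv}(S)$ be such that $Ax$ is a $\xi$-approximation for $AS$, where $0\le\xi<1$. Suppose that, for some $\sigma\le1/10$,*
$$\|g_p\|\le1+\sigma,\qquad|\langle g_p,v_0\rangle|\le\frac\sigma{\|p\|},\qquad\frac{\xi}{(1-\xi)^2\|Ax\|^2}\le\frac\sigma{\|p\|^2}.$$
*Then $\langle p,x\rangle\ge(1-6\sigma)\langle Ap,Ax\rangle$.*

*Proof.* Drop the subscript $p$. Let $M=1/\big((1-\xi)\|Ax\|^2\big)$ and
$$y=MAx,\qquad\theta=M\langle u,x\rangle,\qquad t=\langle g,y\rangle,\qquad\eta=\langle g,v_0\rangle.$$
For all $q\in\mathtt{conv}(S)$,
$$\langle y,Aq\rangle\ge1\qquad\text{and}\qquad\langle(v_0,t_0),Bq\rangle\ge1.\tag{3}$$
Since $Ap=\|p\|g$ and $Bp=(0,\|p\|)$, taking $q=p$ gives $t,t_0\ge1/\|p\|$. The hypotheses therefore imply $|\eta|\le\sigma\min\{t,t_0\}$ and $\xi\|y\|^2\le\sigma t_0t$.

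We can write $(v_0,t_0)=M_0Bx_0$ with $x_0\in\mathtt{conv}(S)$ and $M_0=\|v_0\|^2+t_0^2$. Then $M_0Ax_0=v_0+t_0g$, and similarly $MBx=(y-\theta g,\theta)$. Take $q=x_0$ in the first inequality of (3) and $q=x$ in the second:
$$\langle y,v_0\rangle+t_0t\ge\|v_0\|^2+t_0^2,$$
$$\langle y,v_0\rangle+\theta(t_0-\eta)\ge M=(1-\xi)\|y\|^2.$$
Their sum is
$$\theta(t_0-\eta)\ge\|y-v_0\|^2+t_0^2-t_0t-\xi\|y\|^2.\tag{4}$$
We have $\|y-v_0\|\ge(t-\eta)/\|g\|\ge(1-2\sigma)t$. Hence $\|y-v_0\|^2+t_0^2\ge2(1-2\sigma)t_0t$, and the right side of (4) is at least $(1-5\sigma)t_0t$. Since $0<t_0-\eta\le(1+\sigma)t_0$, we get $\theta\ge(1-6\sigma)t$. Multiplying by $\|p\|/M$ proves the lemma. ∎

*Proof (of Theorem 2).* Scale so that $\rho=1$, and let $\sigma=\epsilon/10$. We claim that with probability at least $1-\delta$, the following hold for all nonzero $p\in P$.

- **(a)** For all $x\in\mathtt{conv}(P)$, both $\|Ax\|$ and $\|B_px\|$ lie in $\|x\|\pm\sigma/4$.
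- **(b)** $\|g_p\|\le1+\sigma$.
- **(c)** For all $S\subseteq P$ with $|S|=n-z$ and $\rho(B_pS)\ge1/4$, we have $|\langle(g_p,0),w(B_pS)\rangle|\le\sigma/\sqrt E$.

Let $\Pi$ be the orthogonal projection onto $p^\perp$. Then $\big|\|B_px\|-\|x\|\big|\le\big|\|A\Pi x\|-\|\Pi x\|\big|$. So (a) and (b) follow from Lemma 1 and a union bound over $p$.

For (c), fix $p$ and condition on a value of $B_p$ that satisfies its part of (a). The points of $B_pP$ have norm at most $2\sqrt E$, and $\sqrt m\,g_p$ is still standard Gaussian. Apply Corollary 1 with $r=1/4$. Except with probability $\delta/(3n)$, all the inner products in (c) are
$$O\Big(\sqrt{\big(H(64E,z)+\ln(n/\delta)\big)/m}\Big).$$
This is at most $\sigma/\sqrt E$ when $C$ is large, which proves the claim.

Now assume (a)–(c). By (a), the projected optimum is at least $1-\sigma/4$. So for any $1/\lambda$-approximate answer $v$, the set $S$ of Step 2 satisfies
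$$\rho(AS)\ge(1-\sigma/4)/\lambda\ge0.48.$$
In particular, $0\notin S$. For each $p\in S$, (a) also gives $\rho(B_pS)\ge\rho(AS)-\sigma/2\ge1/4$.

Let $x$ be the output. The first two hypotheses of Lemma 2 follow from (b) and (c). The third holds because its left side is at most $9\xi\le\sigma/E$. Thus
$$\langle p,x\rangle\ge(1-6\sigma)(1-\xi)\|Ax\|^2\qquad\text{for all }p\in S.$$
By (a), $\|x\|\le(1+\sigma)\|Ax\|$. Therefore the margin of $x$ is at least $(1-8\sigma)\|Ax\|\ge(1-8\sigma)\rho(AS)\ge(1-\epsilon)/\lambda$. ∎

**Corollary 2 (two projections).** *Suppose that Step 3 uses an independent Gaussian matrix $A'$ in place of $A$, with $\xi\le\epsilon/(3200E)$. Then, for every $z$, $m=O(E\epsilon^{-2}\ln(n/\delta))$ rows in each matrix give margin at least $(1-\epsilon)\rho/\lambda$ with probability at least $1-\delta$.*

*Proof.* By Lemma 1, with probability at least $1-\delta/2$ the selected set has $\rho(S)\ge(1-\epsilon/2)\rho/\lambda\ge\rho/4$. It is then an $(n-z,0,16E)$-instance independent of $A'$. Apply Theorem 2 to it with parameters $\epsilon/2$ and $\delta/2$ and with $\lambda=1$. ∎

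**Time complexity.** Our accuracy $\xi$ is finer than that of Ding et al. by a factor of $\Theta(E)$. Step 3 thus takes $O(E^2/\epsilon)$ iterations of cost $O(nm)$. In Corollary 2 this amounts to $O(nE^3\epsilon^{-3}\log n)$, the same as their bound for these iterations. The projection time $O(ndm)$ and the dimension passed to the black box both drop by a factor of $E$.

### 3.2 Two-class SVM with Outliers

Let $P_1$ and $P_2$ contain $n$ points in total, all of norm at most $R$. We may delete $z_j<|P_j|$ points from $P_j$, and we put $z=z_1+z_2$. The optimal margin $\rho>0$ is the largest value of $\rho(S_1-S_2)$ over the remaining sets, where $S_1-S_2=\{p-q:p\in S_1,q\in S_2\}$.

Step 2 of Algorithm 1 now keeps the highest-scoring points of $P_1$ and the lowest-scoring points of $P_2$. Step 3 runs on $S=S_1-S_2$.

**Theorem 3.** *Theorem 2 and Corollary 2 hold for two-class instances with $4R^2/\rho^2\le E$.*

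*Proof.* Repeat their proofs for the set $P_1-P_2$, which has at most $n^2$ points. Require (a) on $P_1\cup P_2$ as well. Lemma 2 holds for any set $S$, so we only need Corollary 1 for sets of the form $S_1-S_2$.

Scale so that $r=1$. Let $y_1-y_2$ be the shortest point of $\mathtt{conv}(S_1-S_2)$, with $y_j\in\mathtt{conv}(S_j)$. Put $w=w(S_1-S_2)$ and
$$\tilde w=\tfrac12\big(w,\,-\langle w,y_2\rangle/R\big).$$
This vector lies in the unit ball and satisfies
$$\langle\tilde w,(p,R)\rangle\ge\tfrac12\quad(p\in S_1),\qquad\langle\tilde w,-(q,R)\rangle\ge0\quad(q\in S_2).$$
The constraints are tight at the points used in $y_1$ and $y_2$. Give these points their convex coefficients multiplied by $\|w\|^2/2$. The weights sum to at most $1$, and the weighted sum of the constraint vectors is $(w/2,0)$. This differs from $\tilde w$ only in the last coordinate, by at most $1/2$. So Theorem 1 applies with $2R^2$ in place of $E$, and Corollary 1 follows as before. ∎

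## 4 Lower Bounds

**Theorem 4 (tightness).** *There is an absolute constant $c>0$ with the following property. Let $E\ge20$, $0<\epsilon\le c$, $n\ge2z+(E/\epsilon)^2$, and*
$$m\le c\,\frac E{\epsilon^2}\big(\ln n+H(E,z)\big).$$
*Then there is an $(n,z,E)$-instance for which $A$ is $\epsilon$-good with probability at most $1/3$, even if Step 3 is solved exactly.*

We treat the two terms separately, starting with the one caused by the outliers. Below, $e_*,e_0,e_1,e_2,\dots$ are orthonormal vectors.

**Proposition 1 (biased inliers).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $E\ge20$, $z\ge1$, $n\ge E+2z+1$, $0<\Delta\le1$, and*
$$C_0E\ln n\le m\Delta^2\le c_0E\,H(E,z).$$
*Then there is an $(n,z,E)$-instance on which, with probability at least $0.9$, some $(1-\Delta/4)$-approximate answer $v$ makes Algorithm 1 with $\xi=0$ output a vector of margin at most $\frac{1-\Delta}{1-\Delta/4}\rho$.*

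*Proof.* We take $C_0$ large and $c_0$ small. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on them.

**Parameters.** Let $k\ge1$ be the largest integer with $b^2:=k(k+z)/z\le E/10$. By maximality, $b^2\ge E/40$. Put $N=k+z$, $s=\min\{k,z\}$ and $H_0=H(k,z)$. Then
$$k\le b^2,\qquad k^2\le b^2s,\qquad H(E,z)\le480H_0.\tag{5}$$
To check the last inequality, note that $E\le80k$ if $k\le z$. If $k>z$, then $E\le80k^2/z$, and (1) gives $H(k^2/z,z)\le6z\ln(1+k/z)\le 6H_0$.

**The instance.** Take the $N$ vertices of a regular simplex,
$$q_j=e_0+b\Big(e_j-\frac1N\sum_{i=1}^Ne_i\Big),\qquad 1\le j\le N,$$
together with $n-N\ge z+1$ copies of
$$p=2(1-\Delta)e_0+2be_*.$$
For a set $J$ of $k$ indices, let $x_J$ be the average of the $q_j$ with $j\in J$. Direct computation gives
$$\|x_J\|^2=2,\qquad\langle x_J,q_j\rangle=\begin{cases}2,&j\in J,\\2-N/z\le1,&j\notin J.\end{cases}\tag{6}$$
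The vector $x_J+(\Delta/b)e_*$ has inner product $2$ with $p$ and with each $q_j$, $j\in J$. Hence $\rho\ge\sqrt2(1-\Delta/4)>1$. All points have squared norm at most $8b^2\le E$, so this is an $(n,z,E)$-instance.

**The choice of inliers.** Let $g=Ae_*$, and let $J$ index the $k$ largest values of $\langle g,Aq_j\rangle$. Put
$$\kappa=b\sqrt{\frac{\ln n}m}\le\frac{\Delta}{\sqrt{C_0}},\qquad\mu=\sqrt{\frac{k+H_0}m}.$$
By (1) and (5), $H_0\le3k\ln n$ and $k=O(b\sqrt{H_0})$. Therefore
$$\mu\le2\kappa,\qquad\mu^2=O\big(\kappa\sqrt{H_0/m}\big).\tag{7}$$
We claim that each of the following has probability at least $0.98$.

- **(i)** For every $k$-set $J'$ and all $x,y$ in the span of $e_0,e_*$ and $\{q_j\}_{j\in J'}$, we have $\langle Ax,Ay\rangle=\langle x,y\rangle\pm O(\mu)\|x\|\|y\|$.
- **(ii)** $\langle Ax_J,Aq_j\rangle=\langle x_J,q_j\rangle\pm O(\kappa)$ for all $j\le N$.
- **(iii)** $\langle g,Ax_J\rangle=\Omega(\sqrt{H_0/m})$.

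Statement (i) follows from Lemma 1, polarization, and a union bound over at most $e^{H_0}$ subspaces.

For the other two, condition on $g$ and rotate $\mathbb R^m$ so that $g$ points along the first axis. On $e_*^\perp$ the matrix is still Gaussian, and $J$ depends only on its first row $h$. With probability at least $0.99$ we have $\max_j|\langle h,q_j\rangle|=O(\kappa)$, so this row contributes $O(\kappa^2)$ to the inner products in (ii). The other rows are independent of $J$. Bernstein's inequality and a union bound over $j$ show that they contribute $\frac{m-1}m\langle x_J,q_j\rangle\pm O(\kappa)$. Since $|\langle x_J,q_j\rangle|\le2b$, this proves (ii).

For (iii), note that $\sqrt m\langle h,x_J\rangle=\max_{J'}\langle\sqrt m\,h,x_{J'}\rangle$. Its mean is $b/k$ times the expected sum of the $k$ largest of $N$ independent standard Gaussians. By symmetry, this expected sum is unchanged when $k$ is replaced by $z$. Taking maxima in $s$ disjoint groups of size $\lfloor N/s\rfloor\ge2$ shows that it is $\Omega(s\sqrt{\ln(N/s)})$. By (1) and (5),
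$$\mathbb E\max_{J'}\langle\sqrt m\,h,x_{J'}\rangle=\Omega\big(\sqrt{H_0}\big).\tag{8}$$
The assumption on $m$ forces $H_0=\Omega(C_0/c_0)$, which is large. So Gaussian concentration gives (iii), because $\|g\|\ge1/2$ with probability at least $0.99$.

**The projection hides $p$.** Assume (i)–(iii). Let $y$ minimize $\|Ay\|$ over $\mathtt{conv}\{q_j:j\in J\}$, and put $\zeta=y-x_J$. By (6), $\zeta\perp x_J$. Optimality of $y$ gives $\langle Ay,A\zeta\rangle\le0$, so by (i),
$$\|A\zeta\|^2\le-\langle Ax_J,A\zeta\rangle=O(\mu)\|\zeta\|.$$
Thus $\|\zeta\|=O(\mu)$. Since $\zeta\perp e_*$, (i) gives $|\langle g,A\zeta\rangle|=O(\mu^2)$. By (7), the bound (iii) therefore also holds with $y$ in place of $x_J$.

By (5), $b\sqrt{H_0/m}=\Omega(\Delta/\sqrt{c_0})$. So $b\langle g,Ax\rangle\ge2\Delta$ for $x\in\{x_J,y\}$, and hence
$$\langle Ap,Ax\rangle\ge2(1-\Delta)-O(\kappa)+4\Delta\ge2+\Delta\qquad\text{for }x\in\{x_J,y\}.\tag{9}$$

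Let the solver answer $v=Ax_J$. By (6), (ii) and (9), Step 2 selects the $q_j$ with $j\in J$ and all copies of $p$, and $v$ has margin at least $\sqrt2-O(\kappa)$. Any $n-z$ points include $k$ of the $q_j$, so by (i) the projected optimum is at most $\sqrt2+O(\kappa)$. Thus $v$ is $(1-\Delta/4)$-approximate.

Finally, $\|Ay\|^2\le2+O(\kappa)<\langle Ap,Ay\rangle$. So $Ay$ is the shortest point of $\mathtt{conv}(AS)$, and every convex representation of it gives weight zero to $p$. The output $x$ therefore lies in $\mathtt{conv}\{q_j:j\in J\}$. It satisfies $\langle p,x\rangle=2(1-\Delta)$ and, by (6), $\|x\|\ge\sqrt2$. Since $p$ has more than $z$ copies, the margin of $x$ is at most $\sqrt2(1-\Delta)$. ∎

**Remark 1 (the width bound is tight).** By (6), the vectors $x_J/2$ are the SVM solutions obtained by deleting $z$ vertices of the simplex. So (5) and (8) show that Theorem 1 is tight up to a constant factor for $E\ge20$ and $z\ge1$.

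**Remark 2 (Gilbert's algorithm).** If $z\ge E$, Proposition 1 also holds when Step 3 is Gilbert's algorithm stopped at any time. This covers the algorithm of Ding et al. with their own choice of accuracy.

To see this, note that now $k\le N/11$, and $\sqrt{kN}\ge H_0/6$ is large. Let $\tau=\Omega(\sqrt{\ln(N/k)})$ be the level that a standard Gaussian exceeds with probability $\sqrt{k/N}$. With probability at least $0.96$, all of the following hold:

- at least $k$ of the values $\sqrt m\langle h,e_j\rangle$ exceed $\tau$, by Chebyshev's inequality;
- the common term $\langle h,q_j-be_j\rangle$ is $O(1/\sqrt m)$ in absolute value;
- $\langle Ae_0,Aq_j\rangle=1\pm O(\kappa)$ and $\|Aq_j\|<\|Ap\|$ for all $j$.

Then (iii) and (9) hold with each $q_j$, $j\in J$, in place of $x_J$. Together with (ii), this gives $\langle Ap,Ax\rangle>\langle Ax_J,Ax\rangle\ge\min_{j\in J}\langle Aq_j,Ax\rangle$ for all $x\in\mathtt{conv}\{q_j:j\in J\}$. So Gilbert's algorithm neither starts at $p$ nor ever selects it.

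The $\log n$ term follows from a standard change-of-measure argument, which applies to every way of choosing the coefficients.

**Proposition 2 (a hidden point).** *Let $E\ge20$, $0<\epsilon\le1/8$, $n\ge2z+(E/\epsilon)^2$, and $m\le10^{-3}E\epsilon^{-2}\ln n$. Consider any rule that computes convex coefficients from the projected points. On some $(n,z,E)$-instance, its recovered vector has margin at least $(1-\epsilon)\rho$ with probability at most $1/3$.*

*Proof.* Let $N=n-z$ and $b^2=E/4$. Instance $I\in\{1,\dots,N\}$ consists of $z$ copies of the origin and the points
$$q_j=\big(1-4\epsilon\,\mathbf 1[j=I]\big)e_0+be_j,\qquad1\le j\le N.$$
The direction $e_0+(4\epsilon/b)e_I$ shows that $\rho\ge1-\epsilon$, so this is an $(n,z,E)$-instance.

After rescaling, a nonzero output is a convex combination $x=\sum_j\alpha_jq_j$, and $\|x\|\ge1/2$. If its margin is at least $(1-\epsilon)\rho$, the discarded points must be the copies of the origin. Hence
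$$1-2\epsilon\le\langle q_I,x\rangle/\|x\|\le1-4\epsilon+2b^2\alpha_I.$$
So $I$ belongs to $\Lambda=\{j:\alpha_j\ge4\epsilon/E\}$, a set of size at most $\sqrt N$.

Let $\mathbb P_I$ be the law of the projected points, and let $\mathbb P_0$ be their law when no point is shifted. Some $I$ has $\mathbb P_0[I\in\Lambda]\le N^{-1/2}$. Given $Ae_0$, the two laws differ by a shift of $4\epsilon Ae_0$ in one Gaussian vector whose coordinates have variance $b^2/m$. So $\mathrm{KL}(\mathbb P_I\|\mathbb P_0)\le32\epsilon^2m/E$. By the data-processing inequality,
$$\mathbb P_I[I\in\Lambda]\le\frac{32\epsilon^2m/E+\ln2}{\frac12\ln N}\le\frac13,$$
where we used $N\ge\max\{n/2,160^2\}$. ∎

In particular, the dimension in Corollary 2 is optimal for Gaussian projections.

*Proof (of Theorem 4).* If $m\le10^{-3}E\epsilon^{-2}\ln n$, apply Proposition 2 to Algorithm 1 with an exact solver.

Otherwise, for small $c$, we have $m\le2cE\epsilon^{-2}H(E,z)$, and in particular $z\ge1$. Put $\Delta=\epsilon\max\{4,\sqrt{10^3C_0}\}$. When $c$ is small enough, the hypotheses of Proposition 1 hold. With $1/\lambda=1-\Delta/4$, the margin it produces is less than $(1-\epsilon)\rho/\lambda$, because $1-\Delta<(1-\Delta/4)^3$ and $\epsilon\le\Delta/4$. ∎

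## 5 Future Work

The solver in Proposition 1 is within a factor $1-O(\sqrt{E\ln n/m})$ of the projected optimum, but it is not exact. We do not know whether the term $H(E,z)$ is still necessary for an exact solver. Our upper bound also relies on the rotation invariance of Gaussian matrices. The dependence on $z$ for binary, sparse and fast transforms is not settled here.
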